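# Exact efficiency of wavelet-based quantile regression near interpolation, with Gaussian predictors and infinite-variance errors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Quantile regression tolerates heavy tails, yet it performs badly under Cauchy errors when a functional linear model has many wavelet coefficients. We determine how much of this loss can be avoided. The covariates are Gaussian, the errors have regularly varying tails of index $\gamma\in(0,2)$, and the number $d$ of residual degrees of freedom satisfies $\log n\ll d\ll n$. We find the exact first-order prediction error of unpenalized quantile and composite quantile regression. When the error density dominates a multiple of a normal density, we also find the exact minimax error, in probability and over unrestricted coefficients. Least trimmed squares attains it by discarding $(2-\gamma)d/\{2\gamma\log(n/d)\}$ observations. The efficiency of median regression, and of composite regression with equally spaced levels, then tends to $(\gamma/2)^{2/\gamma}$, which is $1/4$ for Cauchy errors. No nondegenerate permutation-invariant convex loss does better in the worst case, with or without a LASSO penalty of nonrandom size.

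**KEYWORDS** Quantile regression; wavelets; heavy tails; minimax estimation; least trimmed squares; functional data analysis

## 1. Introduction

Curves recorded in imaging studies often have almost as many sampling points as the study has subjects. Their effect on a scalar response is commonly described by the functional linear model

$$y_i=\alpha+u_i^{\mathrm T}\delta+\int z_i(t)\eta(t)\,\mathrm dt+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $u_i$ contains $s$ scalar covariates and $z_i$ is the observed curve. Expanding $z_i$ and $\eta$ in $m$ wavelets turns (1) into a linear regression [1]. To protect against heavy-tailed errors, Wang et al. [2] fit this regression with the quantile loss [3] or the composite quantile loss [4], with and without a LASSO penalty.

The theory in [2] assumes $m/n\to0$, but the simulations take $m=128$ and $n=200$. There the unpenalized estimators deteriorate sharply under Cauchy errors, the very case for which the quantile loss was chosen. In fixed dimension, median regression has efficiency $8/\pi^2\approx0.81$ for these errors. This raises a question: when few degrees of freedom remain, is the deterioration caused by the quantile loss, or must every estimator suffer it?

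For a fixed ratio of dimension to sample size, the error of a convex M-estimator is described by a system of equations [5–7]. Composite quantile losses are treated in [8] and heavy-tailed errors in [9–11]. The best convex loss is studied in [12], and barriers for convex procedures in [13]. Bayes risks have also been computed rigorously [14,15], but under moment conditions that exclude infinite variance.

Regression with $d$ residual degrees of freedom is equivalent to recovering the error vector from $d$ linear measurements, and median regression corresponds to $\ell_1$ recovery [16]. The best worst-case recovery error on weak $\ell_\gamma$ balls is known up to constants [17]. The closest earlier work is that of Donoho, Johnstone, Maleki and Montanari [18], who found the exact worst-case error of $\ell_1$ recovery on these balls for fixed $d/n$, and its expansion as $d/n\to0$. These results do not give the smallest error attainable by an arbitrary estimator under a given heavy-tailed law.

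We find that error, with its constant, for Gaussian covariates, regularly varying errors satisfying a lower bound on their density, and $\log n\ll d\ll n$. The rate of deterioration turns out to be unavoidable. A factor $(2/\gamma)^{2/\gamma}$ can be removed by trimming, but not by changing to another symmetric convex loss. For the median itself, our constant agrees with [18] and is not claimed as new. The main contributions are the minimax constant, an estimator attaining it, and the matching barrier for convex losses.

Section 2 defines the estimators and Section 3 states the results. Section 4 gives examples, and Section 5 discusses limitations. The proofs are in the Appendices.

## 2. Wavelet-based estimators in the functional linear model

### 2.1. The model in the wavelet domain

Suppose that $\eta$ lies in the span of $m$ orthonormal wavelets. Let $\beta$ and $x_i$ be the corresponding coefficient vectors of $\eta$ and $z_i$. Then

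$$y_i=\alpha+u_i^{\mathrm T}\delta+x_i^{\mathrm T}\beta+\varepsilon_i.\tag{2}$$

Put $p=s+m$ and $d=n-p$, and let $\Sigma$ be the covariance matrix of $(u_i,x_i)$. We measure the error in the slopes $\theta=(\delta,\beta)$ by

$$\mathrm{PE}=(\hat\theta-\theta)^{\mathrm T}\Sigma(\hat\theta-\theta).$$

### 2.2. Quantile, convex and trimmed estimators

Write $e(\theta)$ for the vector with entries $y_i-u_i^{\mathrm T}\delta-x_i^{\mathrm T}\beta$, and consider

$$\hat\theta=\operatorname{argmin}\ J(e(\theta))+\lambda\|\beta\|_1.\tag{3}$$

Ties are broken by the smallest sample variance of the residuals. The estimators of [2] use

$$J(e)=\min_{\alpha_1,\dots,\alpha_K}\sum_{k=1}^K\sum_{i=1}^n\rho_{\tau_k}(e_i-\alpha_k),\qquad\rho_\tau(x)=x\{\tau-I(x<0)\},\tag{4}$$

with fixed levels $\tau_k\in(0,1)$. Ordinary quantile regression is the case $K=1$.

More generally, call $J:\mathbb R^n\to\mathbb R$ a *symmetric convex loss* if it is convex, is unchanged by permuting the coordinates or adding a constant to them, and is minimized only by constant vectors. This class includes least squares, Huber's loss with a fitted intercept, the Wilcoxon rank dispersion, and composite quantile losses with positive weights.

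Least trimmed squares (LTS) [19] lies outside this class. It minimizes $\sum_{i\notin S}\{e_i(\theta)-\alpha\}^2$ over $\alpha$, $\theta$ and all sets $S$ of $h$ observations.

### 2.3. Choice of the trimming number

Let $\gamma$ be the tail index of the errors and $U(t)=\inf\{x:\Pr(|\varepsilon_1|>x)\le1/t\}$. Define

$$L=\log\frac nd,\qquad\zeta=\frac2\gamma-1,\qquad h=\Big\lfloor\frac{\zeta d}{2L}\Big\rfloor,\qquad R_n=\frac{U(n/h)^2}{2L}.\tag{5}$$

The following heuristic motivates $h$. Deleting the $h$-th largest error lowers the logarithm of the residual sum of squares by about $\zeta/h$. A search among the ordinary observations can lower it by about $2L/d$ per deletion, purely by chance. The choice (5) equates these gains. It requires no knowledge of the scale of the errors.

## 3. Theoretical properties

We let $n\to\infty$ under the following assumptions. The matrix $\Sigma$ may depend on $n$, while the error law is fixed.

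**A1.** The vectors $(u_i,x_i)$ are i.i.d. $N(0,\Sigma)$ and independent of the errors, and $\Sigma$ is nonsingular.

**A2.** The errors are i.i.d. The function $\Pr(|\varepsilon_1|>x)$ is regularly varying with index $-\gamma$, where $0<\gamma<2$, and $\Pr(\pm\varepsilon_1>x)/\Pr(|\varepsilon_1|>x)\to\pi_\pm$.

**A3.** $d/n\to0$ and $d/\log n\to\infty$.

**A4.** The errors have a density that is bounded below by a positive multiple of a centred normal density.

No bound on the eigenvalues of $\Sigma$ is needed, so Brownian bridge predictors are covered. The Cauchy law and Student's laws with fewer than two degrees of freedom satisfy A2 and A4.

**Theorem 3.1:** *Assume A1–A3, and let $\hat\theta$ be given by (3) and (4) with $\lambda=0$. Put $\tau=K^{-1}\sum_k\tau_k$, $\omega=\min(\tau,1-\tau)$ and*

$$\Lambda=\pi_+\Big(\frac\tau\omega\Big)^{2-\gamma}+\pi_-\Big(\frac{1-\tau}\omega\Big)^{2-\gamma}.$$

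*Then $\mathrm{PE}/R_n\to(2\Lambda/\gamma)^{2/\gamma}$ in probability.*

We always have $\Lambda\ge1$. Equality holds for the median and for the levels $\tau_k=k/(K+1)$, so these estimators have the same error to first order. The next theorem shows that no other symmetric convex loss improves on it.

**Theorem 3.2:** *Assume A1–A3. Let $J$ be a symmetric convex loss and $\lambda\ge0$. Both are nonrandom, but may depend on $n$, $\Sigma$ and the error law. If $\lambda>0$, suppose that every wavelet coefficient satisfies $\beta_j^2\ge(2/\gamma)^{2/\gamma}R_n\,(\Sigma^{-1})_{s+j,s+j}$. Then for every $\rho<1$, the estimator (3) satisfies*

$$\Pr\{\mathrm{PE}\le\rho\,(2/\gamma)^{2/\gamma}R_n\}\to0.$$

For $\lambda=0$ this holds for every $\eta$. For the LASSO it is a worst-case statement, which leaves room for the gains on sparse $\eta$ reported in [2]. Our main result identifies $R_n$ as the minimax error among all estimators.

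**Theorem 3.3:** *Assume A1–A3.*

*(a) LTS with $h$ as in (5) satisfies $\mathrm{PE}\le\{1+o_p(1)\}R_n$, uniformly in $(\alpha,\theta)$.*

*(b) Suppose that A4 also holds. Then for every $\rho<1$ and every sequence of estimators, even those that know $\alpha$, $\Sigma$ and the error law,*

$$\inf_{\theta\in\mathbb R^p}\Pr\nolimits_\theta(\mathrm{PE}\le\rho R_n)\to0.$$

Hence, under A1–A4, the limiting efficiency of median regression is $(\gamma/2)^{2/\gamma}$. Part (b) also covers the LASSO with any data-driven tuning. Some condition like A4 is necessary, because errors confined to a known countable set can almost surely be recovered exactly when $\alpha$ is known.

The theorems hold along every sequence satisfying A3. By a diagonal argument, the same constants arise if $n\to\infty$ with $p/n$ fixed and then $p/n\to1$.

## 4. Examples

### 4.1. Cauchy and Student errors

For standard Cauchy errors, $U(t)\sim2t/\pi$ and $h\sim d/(2L)$. The minimax error and the error of median or equally spaced composite regression are respectively

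$$\frac8{\pi^2}\Big(\frac nd\Big)^2\log\frac nd\qquad\text{and}\qquad\frac{32}{\pi^2}\Big(\frac nd\Big)^2\log\frac nd$$

to first order. By comparison, least squares with normal errors has error of order $n/d$. Table 1 gives further values.

**Table 1.** Limiting efficiency $\{\gamma/(2\Lambda)\}^{2/\gamma}$ for Student errors with $\gamma$ degrees of freedom.

| Mean level $\tau$ | $\gamma=1$ | $\gamma=1.5$ | $\gamma=1.9$ |
|---|---|---|---|
| 0.5 | 1/4 | 0.68 | 0.95 |
| 0.25 | 1/16 | 0.45 | 0.89 |
| 0.1 | 1/100 | 0.27 | 0.84 |

These limits require $L\to\infty$. They are not numerical predictions for the design of [2], where $d/n=0.35$.

### 4.2. Integrated squared error

For LTS and the unpenalized estimators, rotational invariance shows that the direction of $\Sigma^{1/2}(\hat\theta-\theta)$ is uniform and independent of its length. Let $\Gamma$ be the wavelet block of $\Sigma^{-1}$. If $\|\Gamma\|_{\rm op}/\operatorname{tr}\Gamma\to0$, Chebyshev's inequality gives

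$$\|\hat\eta-\eta\|_2^2=\{1+o_p(1)\}\,\mathrm{PE}\cdot\operatorname{tr}\Gamma/p.$$

Under Cauchy errors, LTS therefore also divides the integrated squared error of median regression by four.

## 5. Conclusion

Under A1–A4, heavy tails force the worst-case error of every estimator to grow at the rate $R_n$ near interpolation. Median regression attains this rate and has the best constant among symmetric convex losses. Trimming improves that constant by the factor $(2/\gamma)^{2/\gamma}$, and no further improvement is possible.

Several questions remain. Our trimming number uses $\gamma$, and we give no polynomial-time algorithm attaining $R_n$. The proofs require Gaussian covariates, including the scalar ones. Finally, the minimax statement concerns unrestricted coefficients, and the corresponding constant under sparsity of $\eta$ is not determined here.

## References

[1] Zhao Y, Ogden RT, Reiss PT. Wavelet-based LASSO in functional linear regression. J Comput Graph Stat. 2012;21:600–617.

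[2] Wang Y, Kong L, Jiang B, et al. Wavelet-based LASSO in functional linear quantile regression. J Stat Comput Simul. 2019;89:1111–1130.

[3] Koenker R, Bassett G. Regression quantiles. Econometrica. 1978;46:33–50.

[4] Zou H, Yuan M. Composite quantile regression and the oracle model selection theory. Ann Stat. 2008;36:1108–1126.

[5] El Karoui N, Bean D, Bickel PJ, et al. On robust regression with high-dimensional predictors. Proc Natl Acad Sci USA. 2013;110:14557–14562.

[6] Donoho D, Montanari A. High dimensional robust M-estimation: asymptotic variance via approximate message passing. Probab Theory Relat Fields. 2016;166:935–969.

[7] Thrampoulidis C, Abbasi E, Hassibi B. Precise error analysis of regularized M-estimators in high dimensions. IEEE Trans Inf Theory. 2018;64:5592–5628.

[8] Zhou J, Claeskens G, Bradic J. Detangling robustness in high dimensions: composite versus model-averaged estimation; 2020. arXiv:2006.07457.

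[9] Bellec PC, Koriyama T. Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators; 2023. Preprint.

[10] Adomaityte U, Defilippis L, Loureiro B, et al. High-dimensional robust regression under heavy-tailed data: asymptotics and universality. J Stat Mech. 2024.

[11] Agiropoulos C. The conjugate domain dichotomy: exact risk of M-estimators under infinite-variance noise in high dimensions; 2026. arXiv:2603.28359.

[12] Bean D, Bickel PJ, El Karoui N, et al. Optimal M-estimation in high-dimensional regression. Proc Natl Acad Sci USA. 2013;110:14563–14568.

[13] Celentano M, Montanari A. Fundamental barriers to high-dimensional regression with convex penalties. Ann Stat. 2022;50:170–196.

[14] Reeves G, Pfister HD. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. IEEE Trans Inf Theory. 2019;65:2252–2283.

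[15] Barbier J, Krzakala F, Macris N, et al. Optimal errors and phase transitions in high-dimensional generalized linear models. Proc Natl Acad Sci USA. 2019;116:5451–5460.

[16] Candès EJ, Tao T. Decoding by linear programming. IEEE Trans Inf Theory. 2005;51:4203–4215.

[17] Foucart S, Rauhut H. A mathematical introduction to compressive sensing. New York (NY): Birkhäuser; 2013.

[18] Donoho D, Johnstone I, Maleki A, Montanari A. Compressed sensing over $\ell_p$-balls: minimax mean square error; 2011. arXiv:1103.1943.

[19] Rousseeuw PJ. Least median of squares regression. J Am Stat Assoc. 1984;79:871–880.

[20] Gordon Y. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. Lecture Notes in Math. 1988;1317:84–106.

[21] Bingham NH, Goldie CM, Teugels JL. Regular variation. Cambridge: Cambridge University Press; 1987.

[22] Wojtaszczyk P. Stability and instance optimality for Gaussian measurements in compressed sensing. Found Comput Math. 2010;10:1–13.

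[23] Wainwright MJ. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. IEEE Trans Inf Theory. 2009;55:5728–5741.

[24] Reeves G, Xu J, Zadik I. The all-or-nothing phenomenon in sparse linear regression. Proc Conference on Learning Theory; 2019.

[25] Hou J, Kramer G. Informational divergence approximations to product distributions. Proc Canadian Workshop on Information Theory; 2013.

## Appendices

### Appendix 1. Preliminary lemmas

After whitening, the model is $y=\alpha\mathbf 1+Xb+\varepsilon$, where $X$ is an $n\times p$ standard Gaussian matrix and $\mathrm{PE}=\|\hat b-b\|^2$. We may take the true intercept to be zero. Norms are Euclidean unless marked, $v_S$ is $v$ with its entries outside $S$ set to zero, and $X^+=(X^{\mathrm T}X)^{-1}X^{\mathrm T}$. Put $\ell=\sqrt{2L}$, and let $g\sim N(0,I_n)$ be independent of everything else.

The column space of $X$ is uniformly distributed. We may therefore first draw a $d\times n$ standard Gaussian matrix $A$, and then draw $X$ from its conditional law given $\operatorname{col}(X)=\ker A$.

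**Lemma 1:** *If $\Delta\in\ker A$ is independent of $X$ given $A$, then $\|X^+\Delta\|^2=\|\Delta\|^2/\chi^2$, where $\chi^2$ is chi-square with $d+1$ degrees of freedom.*

**Proof:** Given $A$, the law of $X$ is invariant under rotations of $\ker A$. So we may replace $\Delta/\|\Delta\|$ by $X(X^{\mathrm T}X)^{-1/2}w$, where $w$ is an independent uniform unit vector. The squared norm becomes $w^{\mathrm T}(X^{\mathrm T}X)^{-1}w$, which has the law of $1/\chi^2_{d+1}$. ∎

The next lemma is Gordon's minimax inequality [20] combined with Gaussian concentration.

**Lemma 2:** *Let $\mathcal S$ be a nonempty subset of the unit sphere in $\mathbb R^n$, and let $w(\mathcal S)=E\sup_{v\in\mathcal S}\langle g,v\rangle$. Each of the following holds with probability at least $1-e^{-t^2/2}$:*

$$\inf_{v\in\mathcal S}\|Av\|\ge\sqrt d-1-w(\mathcal S)-t,\tag{6}$$

$$\min_{\|a\|=1}\sup_{v\in\mathcal S}a^{\mathrm T}Av\ge w(\mathcal S)-\sqrt d-t.\tag{7}$$

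We also use two standard facts.

- The singular values of a $q\times q'$ standard Gaussian matrix, with $q\ge q'$, lie within $\sqrt{q'}+t$ of $\sqrt q$ with probability at least $1-2e^{-t^2/2}$.
- Any $e^{o(d)}$ chi-square variables with $d-o(d)$ degrees of freedom are uniformly $\{1+o_p(1)\}d$.

Let $E(j)$ be the sum of the $\varepsilon_i^2$ after the $j$ largest are removed, and let $T$ index the $\lceil d/\sqrt L\rceil$ largest. Thus $h\ll|T|\ll d$. For a given $\tau$, put

$$a_+=\tau/\omega,\quad a_-=(1-\tau)/\omega,\quad r^2=(2\Lambda/\gamma)^{2/\gamma}R_n,\quad c=\ell r,\quad H=\sqrt d\,r.$$

Let $v_x$ be the vector obtained by clipping each $\varepsilon_i$ to $[-a_-xc,\,a_+xc]$.

**Lemma 3:** *For every $x>0$, in probability,*

$$\frac{E(\lfloor xh\rfloor)}{dR_n}\to x^{-\zeta},\qquad\frac{\|v_x\|}H\to x^{1-\gamma/2},\qquad\frac{\|\varepsilon_{T^c}\|}H\to0,\qquad\frac{\|\varepsilon_{T^c}\|_\infty}c\to0.$$

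**Proof:** Put $c_n=U(n/h)$. By A3, $h\to\infty$ and $h/n\to0$. Regular variation and Karamata's theorem [21] give the limits of the means in

$$\frac{\#\{i:\pm\varepsilon_i>xc_n\}}h\to\pi_\pm x^{-\gamma},\qquad\frac{\sum_i\varepsilon_i^2I(0<\pm\varepsilon_i\le xc_n)}{hc_n^2}\to\frac{\pi_\pm x^{2-\gamma}}\zeta.$$

The variances are $O(1/h)$, so these limits hold in probability. The first two claims follow because $hc_n^2/\zeta\sim dR_n$ and $c=(2\Lambda/\gamma)^{1/\gamma}c_n$. The last two follow from $|T|/h\to\infty$. ∎

By monotonicity, the convergence is locally uniform in $x$. When we condition on $\varepsilon$, we pass to subsequences and treat these limits as deterministic.

### Appendix 2. Proof of Theorem 3.1

**Proof:** Condition on $\varepsilon$, divide $J$ by $K\omega$, and put $Q(e)=\omega^{-1}\sum_i\rho_\tau(e_i)$. Then $J\le Q$, and $Q$ is the support function of $[-a_-,a_+]^n$. The residual vector $\hat e=\varepsilon+\hat\Delta$ minimizes $J$ on $\varepsilon+\ker A$ and depends only on $(A,\varepsilon)$. By Lemma 1, it suffices to show that $\varrho=\|\hat\Delta\|/H\to1$.

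*Step 1: an upper bound on the optimal value.* Apply (7) to the vectors $\mathbf 1_S/\sqrt d$ with $|S|=d$. Their width is $\{1+o(1)\}\sqrt d\,\ell$. Hence the convex hull of the columns of $A$ contains a centred ball of radius $\{1-o_p(1)\}\ell$. This is a sharp form of the quotient property used in [22].

There is therefore a vector $w$ of either prescribed sign with $Aw=Av_1$ and $\|w\|_1\le\{1+o_p(1)\}\|Av_1\|/\ell$. Choose the sign for which $Q(w)=\|w\|_1$. The vector $\varepsilon-v_1+w$ is feasible, and $\sqrt d/\ell=H/c$, so

$$cJ(\hat e)\le cQ(\varepsilon-v_1)+\{1+o_p(1)\}H^2.\tag{8}$$

*Step 2: linear lower bounds for $J$.* Suppose that $\sigma\in[-a_-,a_+]^n$, $\sum_i\sigma_i=0$ and $\|\sigma\|_1=o(n)$. We claim that $J(e)\ge\langle\sigma,e\rangle$ for all $e$. Write $\sigma_\pm$ for the positive and negative parts, and put

$$\sigma^k=\frac{\tau_k}\tau\sigma_+-\frac{1-\tau_k}{1-\tau}\sigma_-.$$

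These vectors average to $\sigma$, and $\omega\sigma^k\in[\tau_k-1,\tau_k]^n$. Their coordinate sums are $o(n)$ and add up to zero.

At least $n/2$ coordinates of $\sigma$ are uniformly $o(1)$. Subtract a constant from $\sigma^k$ on these coordinates to make its sum zero. This preserves both the average and the ranges. Summing the inequalities $\rho_{\tau_k}(e_i-\alpha_k)\ge\omega\sigma_i^k(e_i-\alpha_k)$ proves the claim.

*Step 3: a lower bound on the optimal value.* Given $e=\varepsilon+\Delta$, choose $\sigma$ on $T$ so that $\langle\sigma_T,e\rangle=Q(e_T)$. Outside $T$, let $\sigma_i$ be $g_i/\ell$ clipped to $[-1,1]$. Make the total sum zero by subtracting a constant on $\{i\notin T:|g_i|\le1\}$.

This correction has norm $O_p(d/\sqrt n+1/\ell)=o_p(\sqrt d/\ell)$, uniformly in $e$, and Step 2 applies. Moreover $nE(|g_1|-\ell)_+^2=o(d)$ and $|T|=o(d)$, so $\|\ell\sigma_{T^c}-g\|=o_p(\sqrt d)$. Since $\langle g,\varepsilon_{T^c}\rangle=O_p(H)$, we obtain, uniformly in $\Delta$,

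$$\langle g,\Delta\rangle\le\ell\{J(e)-Q(e_T)\}+o_p(\sqrt d)(\|\Delta\|+H).$$

Fix $\kappa\in(0,1)$ and consider the set of $\Delta$ for which

$$\ell\{J(e)-Q(e_T)\}<\sqrt d\,\{(1-\kappa)\|\Delta\|-\kappa H\}.$$

By the preceding bound and Gaussian concentration, for large $n$ this set excludes zero and its directions have width at most $(1-\kappa/3)\sqrt d$. By (6), it misses $\ker A$ with probability tending to one. Thus

$$cJ(\hat e)\ge cQ(\hat e_T)+H^2\{\varrho-o_p(1+\varrho)\}.\tag{9}$$

*Step 4: comparison.* Fix $x>0$. For large $n$, the vector $\varepsilon-v_x$ is supported on $T$. Also $v_x/(xc)\in[-a_-,a_+]^n$ and $\langle v_x,\varepsilon-v_x\rangle=xcQ(\varepsilon-v_x)$. Therefore

$$xcQ(\hat e_T)\ge\langle(v_x)_T,\hat e\rangle\ge xcQ(\varepsilon-v_x)+\|(v_x)_T\|^2-\|v_x\|\,\|\hat\Delta\|,$$

$$cQ(\varepsilon-v_x)\ge\langle v_1,\varepsilon-v_x\rangle\ge cQ(\varepsilon-v_1)+\|v_1\|^2-\|v_1\|\,\|v_x\|.$$

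Combining these with (8), (9) and Lemma 3 gives

$$(\varrho-x^{1-\gamma/2})(1-x^{-\gamma/2})\le o_p(1+\varrho).$$

Letting $x$ approach one from above and from below proves that $\varrho\to1$. ∎

### Appendix 3. Proof of Theorem 3.2

**Proof:** As in [12,13], the obstruction is that convex denoising rules are nonexpansive. Use the notation of Lemma 3 with $\tau=1/2$.

*Step 1: the penalty.* On the ball $\|\hat b-b\|<r$, the penalty is affine. After a rotation, it equals a constant plus $t_1a$, where $a$ is the first coordinate of $\hat b-b$.

Condition on $\varepsilon$ and on the first column $X_1$. In this proof let $A$ correspond to the other columns, so that it has $d+1$ rows. Define the convex function

$$\tilde J(e)=\min_{|a|\le r}\{J(e-aX_1)+t_1a\}.$$

Let $\tilde e$ minimize $\tilde J$ on $\varepsilon+\ker A$, with ties broken as in (3). On the event $\mathrm{PE}<r^2$, convexity shows that this problem and (3) have the same solution. By Lemma 1, it suffices to prove that $\Pr(\|\tilde e-\varepsilon\|\le\xi H)\to0$ for each $\xi\in(0,1)$. Suppose instead that this probability exceeds some $2\kappa>0$ along a subsequence.

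*Step 2: a sublevel set.* Let $j$ be a $(1-\kappa)$-quantile of $\tilde J(\tilde e)$, and put $\mathcal C=\{\tilde J\le j\}$. The global minimizers of $\tilde J$ lie in $\operatorname{span}(\mathbf 1,X_1)$, which $\varepsilon+\ker A$ almost surely misses. Hence $j>\min\tilde J$, and $\mathcal C$ is the closure of the open convex set $\{\tilde J<j\}$.

With probability at least $\kappa$, the space $\varepsilon+\ker A$ misses this open set. Separation then gives a nonzero vector in the row space of $A$ that is nonpositive on $\mathcal C-\varepsilon$. By (7), the directions of $\mathcal C-\varepsilon$ have width at most $\sqrt d+O(1)$. So

$$\langle g,q\rangle\le\{1+o_p(1)\}\sqrt d\,\|q\|\quad\text{for all }q\in\mathcal C-\varepsilon.\tag{10}$$

Also with probability at least $\kappa$, $\ker A$ contains a point of $\mathcal C-\varepsilon$ of norm at most $\xi H$. By (6) and concentration, there is a point $\Delta\in\mathcal C-\varepsilon$, depending on $g$, with

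$$\|\Delta\|\le\xi H,\qquad\langle g,\Delta\rangle\ge\{1-o_p(1)\}\sqrt d\,\|\Delta\|.\tag{11}$$

If $\varepsilon\in\mathcal C$, simply take $\Delta=0$.

Let $\varepsilon+q$ be the projection of $\varepsilon+\xi rg$ onto $\mathcal C$. Then $\langle\xi rg-q,\Delta-q\rangle\le0$. By (10) and (11),

$$(\|q\|-\xi H)(\|q\|-\|\Delta\|)\le o_p(H)(\|q\|+H).$$

It follows that

$$\|q\|\le\{\xi+o_p(1)\}H.\tag{12}$$

*Step 3: the bias of the projection.* Let $a$ attain the minimum defining $\tilde J(\varepsilon+q)$. Put $\varepsilon'=\varepsilon-aX_1$ and $W=\varepsilon'+\xi rg$. Then $P=\varepsilon'+q$ is the projection of $W$ onto the permutation-invariant convex set $\{J\le j-t_1a\}$. Apply firm nonexpansiveness to $W$ and to $W$ with two coordinates exchanged. This gives

$$0\le P_i-P_k\le W_i-W_k\quad\text{whenever }W_i\ge W_k.\tag{13}$$

Fix $\xi'\in(0,1)$. Since $r\to\infty$, the number of indices with $|\varepsilon_k|\le r$, $|X_{k1}|\le1$ and $g_k\ge\xi'\ell$ is of larger order than $d$. By (12), one of them has $|q_k|\le r$. For that index, $P_k\le3r$ and $W_k\ge\xi\xi'c-2r$. The same argument applies in the negative direction. By (13),

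$$|P_i|\le5r+(|W_i|-\xi\xi'c)_+\quad\text{for all }i.$$

Consequently

$$|q_i|\ge\min(|\varepsilon_i|,\xi\xi'c)-r(5+|g_i|+|X_{i1}|).$$

Take norms over $T$. Since $|T|=o(d)$, Lemma 3 gives $\|q\|\ge\{(\xi\xi')^{1-\gamma/2}-o_p(1)\}H$. For $\xi'$ near one, this contradicts (12). ∎

### Appendix 4. Proof of Theorem 3.3

**Proof of (a):** We use a union bound over subsets, as in the analysis of exhaustive search [23]. The estimator is equivariant, so its error does not depend on $(\alpha,\theta)$. Condition on $\varepsilon$.

Since $AA^{\mathrm T}=n\{I+o_p(1)\}$ in operator norm, the discarded set $\hat S$ minimizes

$$D(S)=\min\{\|A(\varepsilon-a\mathbf 1-v)\|^2:a\in\mathbb R,\ \operatorname{supp}v\subseteq S\}$$

up to a factor $1+o_p(1)$. Comparison with the set of the $h$ largest errors gives

$$D(\hat S)\le\{1+o_p(1)\}\,dE(h).\tag{14}$$

For $|S|=h$, put $S_1=S\cap T$, $S_2=S\setminus T$ and $j=|S_2|$. Consider $w=\varepsilon-a\mathbf 1-v$ with $v$ supported on $S_1$. Lemma 3 gives $\|\varepsilon_{T^c}\|=o(\|\varepsilon_{S_1^c}\|)$, and $|T|=o(n)$. So $\varepsilon_{S_1^c}$ and $\mathbf 1$ are asymptotically orthogonal. Uniformly in $S$ and $w$,

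$$\|w\|^2\ge\{1-o(1)\}(\|\varepsilon_{S_1^c}\|^2+na^2),\qquad\|w_{S_2}\|\le\|\varepsilon_{T^c}\|+|a|\sqrt h=o(\|w\|).$$

All these vectors $w$ lie in one subspace of dimension $o(d)$, on which $A/\sqrt d$ is asymptotically an isometry. Moreover $\log\binom nh=O(d)$, so all submatrices of $A$ with $h$ columns have norm $O_p(\sqrt d)$. Therefore, uniformly in $S$,

$$D_1(S):=\min_w\|Aw_{S_2^c}\|^2\ge\{1-o_p(1)\}\,d\,\|\varepsilon_{S_1^c}\|^2.$$

The problem defining $D_1(S)$ does not involve the columns in $S_2$. Hence $B_S=D(S)/D_1(S)$ has the beta law with parameters $k=(d-h-1)/2$ and $j/2$, with $B_S=1$ if $j=0$. In particular,

$$E\,B_S^{-(k-1)}=\frac{\Gamma(k+j/2)}{\Gamma(k)\Gamma(1+j/2)}=e^{o(d)}.$$

At most $2^{|T|}\binom nj\le e^{jL+o(d)}$ sets have a given value of $j$. Markov's inequality and a union bound give $B_S\ge\{1-o_p(1)\}e^{-2jL/d}$ uniformly. By (5) and (14), the selected set satisfies

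$$E(h-j)\le\|\varepsilon_{\hat S_1^c}\|^2\le\{1+o_p(1)\}e^{\zeta j/h}E(h).$$

For $0<x<1$ we have $(1-x)^{-\zeta}>e^{\zeta x}$, and the left side diverges as $x\to1$. Lemma 3 therefore forces $j=o_p(h)$. It follows that $\|\varepsilon_{\hat S^c}\|^2\le\{1+o_p(1)\}dR_n$. It also follows that, with probability tending to one, $\hat S$ belongs to a family of $e^{o(d)}$ sets determined by $\varepsilon$.

For each fixed $S$, apply Lemma 1 to the centred regression on $S^c$. Its squared slope error is at most $\|\varepsilon_{S^c}\|^2/\chi^2_{d-h}$. A union bound over the family completes the proof. ∎

**Proof of (b):** We show that the positions of errors somewhat smaller than $U(n/h)$ cannot be found. This resembles the "nothing" phase of [24]. Averaging over the unused columns in Step 3 follows an idea from channel resolvability [25].

*Step 1: a diffuse prior.* Put $b'=b+X^+\varepsilon$. The data are determined by $(X,A,A\varepsilon,b')$, and $\hat b-b=X^+\varepsilon-(b'-\hat b)$. Give $b$ a normal prior and let its variance tend to infinity, with $n$ fixed. Then $b'$ becomes independent of $(X,A,\varepsilon)$ up to a vanishing total variation error. So it suffices to show that

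$$\Pr(\|X^+\varepsilon-V\|^2\le\rho R_n)\to0\tag{15}$$

for every randomized function $V$ of $(X,A,A\varepsilon)$.

*Step 2: side information.* Fix $\xi>1$ with $\xi^{-\zeta}>\rho$, and a large constant $B$. By A4, the error density satisfies $f\ge2\vartheta f_0$, where $\vartheta>0$ and $f_0$ is the $N(0,\sigma_0^2)$ density. Generate each error from $f_0$ with probability $\vartheta$, and from $(f-\vartheta f_0)/(1-\vartheta)$ otherwise. Let $I_0$ index the first group.

Call an index outside $I_0$ *small* if $|\varepsilon_i|\le1$, and *medium* if

$$U\{n/(Bd)\}<|\varepsilon_i|\le U\{n/(\xi h)\}.$$

Let $I$ contain the small and medium indices, and let $t$ be the number of medium ones. Then $|I|$ is of order $n$ and $t=\{1+o_p(1)\}Bd$.

For small $i$, put $\varepsilon_i^0=\varepsilon_i$. For medium $i$, draw $\varepsilon_i^0$ independently from the law of a small error. The vector $\mu=(\varepsilon-\varepsilon^0)_I$ is supported on the medium indices. There $\mu_i=\{1+o(1)\}\varepsilon_i$ uniformly.

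Reveal $I_0$, $I$, $\varepsilon^0$, all errors outside $I_0\cup I$, and the list of medium values without their positions. The positions remain uniformly distributed in $I$.

Given $A$ and $I_0$, the vector $A\varepsilon_{I_0}$ is Gaussian. With probability tending to one, its covariance dominates $\nu I_d$, where $\nu=\vartheta\sigma_0^2n/2$. Split it into independent Gaussian parts $N+N'$ with $N\sim N(0,\nu I_d)$. Reveal $A$, $N'$ and

$$Y=A\mu+N.$$

Let $\mathcal F$ denote everything revealed. It determines $A\varepsilon$. Given $\mathcal F$, the posterior of $\mu$ is proportional to its prior times $\phi_\nu(Y-A\mu)$, where $\phi_v$ is the $N(0,vI_d)$ density.

Let $M_j$ be the sum of the squared medium values after the $j$ largest are removed. Removing the normal component does not change the tails, so Lemma 3 gives, for each fixed $D$,

$$\frac{M_j}{dR_n}=(\xi+j/h)^{-\zeta}+o_p(1)\quad\text{uniformly for }j\le Dh.\tag{16}$$

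In particular, $\nu=o_p(M_0)$. With probability tending to one, we also have

$$\log(M_0/\nu)\le CL,\qquad M_0/M_j\le C(j/h)^{4/\gamma}\quad(2\xi h\le j\le t/2),\tag{17}$$

where $C$ does not depend on $B$ or $D$. The first bound follows from regular variation of $U$. For the second, binomial tail bounds show that the $2j$-th largest medium modulus is at least $U\{n/(4j)\}$ for all these $j$. Thus $M_j\ge jU\{n/(4j)\}^2$, and Potter's bound [21] applies.

*Step 3: posterior samples have little overlap.* Condition on the revealed lists and index sets, and fix $\kappa>0$. Let $Z_j$ be the prior average of

$$\phi_\nu(Y-A\mu')\,I(|\operatorname{supp}\mu'\cap\operatorname{supp}\mu|=j)$$

over $\mu'$. Then $Z=\sum_jZ_j$ is the density of $Y$ given $A$. Hence, with probability at least $1-e^{-\sqrt d}$,

$$Z\ge e^{-\sqrt d}\phi_{M_0}(Y)=(2\pi eM_0)^{-d/2}e^{o_p(d)}.\tag{18}$$

Uniformly for $j\ge\kappa h$, the prior probability of overlap $j$ is at most

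$$\binom tj\Big(\frac t{|I|}\Big)^j\le e^{-\{1-o(1)\}jL}.$$

Fix $\mu'$ with overlap set $S$. The columns of $A$ indexed by $I\setminus\operatorname{supp}\mu$ are independent of $Y$. Averaging over them turns $\phi_\nu(Y-A\mu')$ into

$$\phi_v(Y-A\mu'_S),\qquad v=\nu+\|\mu'_{S^c}\|^2\ge\nu+\{1-o(1)\}M_j.\tag{19}$$

Let $\bar Z_j$ be the corresponding average of $Z_j$, multiplied by $(2\pi eM_0)^{d/2}$.

First take $\kappa h\le j\le Dh$. The squared distance $D_S$ from $Y$ to the span of the columns in $S$ has the law of $(\nu+\|\mu_{S^c}\|^2)\chi^2_{d-j}$. There are $e^{o(d)}$ such subsets of $\operatorname{supp}\mu$, so $D_S\ge\{1-o_p(1)\}dM_j$ uniformly. Maximizing (19) over its mean and variance bounds it by $(2\pi eD_S/d)^{-d/2}$. By (16) and (5),

$$\log\bar Z_j\le-jL+\frac{\zeta d}2\log\Big(1+\frac j{\xi h}\Big)+o_p(d)\le-\Big(1-\frac1\xi\Big)jL+o_p(d).$$

For $j>Dh$, bound (19) by $(2\pi v)^{-d/2}$. This gives

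$$\log\bar Z_j\le-\frac{jL}2+\frac d2\log\frac{M_0}{\nu+M_j}+d.$$

By (17), the right side is at most $-jL/4$. For $j\le t/2$ this holds once $D$ is large, and for $j>t/2$ it holds once $B$ is large.

Since $hL$ is of order $d$, there is a constant $c_0>0$ such that $\sum_{j\ge\kappa h}\bar Z_j\le e^{-c_0d}$ with probability tending to one. Markov's inequality and (18) give $\sum_{j\ge\kappa h}Z_j/Z\to0$ in probability.

Thus $\mu$ and a conditionally independent posterior sample $\mu'$ share $o_p(h)$ positions. Their squared entries are $O_p(M_0/h)$, so

$$\|\mu-\mu'\|^2=\{2\xi^{-\zeta}+o_p(1)\}dR_n.\tag{20}$$

*Step 4: conclusion.* Fix an integer $k$. Let $\varepsilon^{(1)}=\varepsilon,\varepsilon^{(2)},\dots,\varepsilon^{(k)}$ be i.i.d. given $\mathcal F$, and independent of $X$ given $A$. Their differences lie in $\ker A$. By (20) and Lemma 1, all squared distances between the points $X^+\varepsilon^{(i)}$ are at least $\{2\xi^{-\zeta}-o_p(1)\}R_n$.

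If $k'\ge2$ points lie in a ball of squared radius $\rho R_n$, their average squared distance is at most $2\rho R_nk'/(k'-1)$. Since $\rho<\xi^{-\zeta}$, with probability tending to one such a ball contains at most $k_0$ of our points, where $k_0$ does not depend on $k$.

The points are exchangeable given $(\mathcal F,X,V)$. Hence the probability in (15) is at most $k_0/k+o(1)$. Letting $k\to\infty$ completes the proof. ∎
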